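# Self-Consistent Ranking via Additive Optimization: An Impossibility Theorem and the Cost of Avoiding It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chebotarev and Shamis showed that several discrete optimization methods for aggregating incomplete preferences violate Self-Consistent Monotonicity (SCM), and asked whether any proper method of this kind obeys it. We answer the question for objective functions that are additive over individuals. For $n\ge8$ alternatives and $m\ge144$ individuals, every such function on the set of weak orders violates SCM, even if all outcomes are wins or losses. For $n\ge10$ and $m\ge200n^2$, it violates the weaker axiom of Self-Consistency. On the other hand, an explicit lexicographic additive function on nested rankings satisfies SCM for all $n$ and $m$. It uses fewer than $16^n$ feasible solutions per weak order, while $2^{\lfloor n/8\rfloor}$ are necessary for some order when $n\ge8$ and $m\ge144$. Finally, for skew-symmetric comparisons, the generalized row sum method with parameter $\varepsilon>0$ satisfies SCM if and only if $\varepsilon m(n-3)<1$.

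**Keywords:** Incomplete paired comparisons, self-consistency, reinforcement, discrete optimization, generalized row sums

## 1. Introduction

When paired comparisons are incomplete, a result must be judged together with the opponent against whom it was obtained. Self-Consistency and Self-Consistent Monotonicity express this idea, the strength of an opponent being read from the resulting ranking itself.

Chebotarev and Shamis (2006), referred to below as CS, tested a list of discrete optimization methods against these axioms. Every method on the list violates SCM (their Theorems 4–7), whereas the generalized row sum method satisfies it for $0<\varepsilon\le1/(m(n-2))$ (their Theorem 8). They attributed the failures to discreteness. They left open whether SCM can be attained by a discrete optimization method that does not rest on previously computed continuous scores.

Later work has dealt mainly with scoring procedures. Chebotarev and Shamis (1998) characterized the self-consistent ones. Chebotarev and Shamis (1999) gave a sufficient condition for SCM and ruled out, among others, the procedures that combine scores given to the alternatives by separate individuals. González-Díaz, Hendrickx and Lohmann (2014) compared scoring procedures on many axioms.

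The closest results are due to Csató (2019a, 2019b). He proved that self-consistency is incompatible with independence of irrelevant matches, and also with *order preservation*. The latter requires that the order of any two alternatives survive the merging of two balanced tournaments that agree on it. These theorems do not settle the question of CS, since a method that optimizes over whole rankings need have neither property.

We show that even agreement on the *whole ranking* need not survive merging. This excludes all additive objective functions on weak orders at once, for the values of $n$ and $m$ stated in the abstract. We then determine, up to the constant in the exponent, how much the feasible set must be enlarged to attain SCM. We also replace the sufficient condition in Theorem 8 of CS by a weaker one that is necessary as well.

## 2. An example and the plan of the paper

Take eight alternatives, the vector $\ell=(2,2,2,2,2,1,0,0)$, and the symmetric matrix

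$$
E=\begin{pmatrix}
0&3&0&-1&0&2&-1&-1\\
3&0&0&-1&0&2&-1&-1\\
0&0&0&2&0&2&-1&-1\\
-1&-1&2&0&2&2&-1&-1\\
0&0&0&2&0&0&0&0\\
2&2&2&2&0&0&-3&-3\\
-1&-1&-1&-1&0&-3&0&9\\
-1&-1&-1&-1&0&-3&9&0
\end{pmatrix}.
$$

Every row of $E$ sums to 2. In a committee of 72 members, let $27+E_{ij}+12(\ell_i-\ell_j)$ members prefer $i$ to $j$, for each $i\ne j$. Those who prefer neither do not compare this pair. We shall see that SCM leaves only one ranking:

$$
1\sim2\succ3\succ4\succ5\succ6\succ7\sim8. \tag{1}
$$

A second committee is obtained by reversing all preferences and renaming each $i$ as $9-i$. This transformation maps (1) to itself, so (1) is again the only choice.

Now merge the committees. Alternatives 4 and 5 have identical results against every third alternative, and their mutual comparisons are evenly split. Self-Consistency therefore demands $4\sim5$. However, a ranking that maximizes two functions also maximizes their sum. Thus an objective function summed over the members cannot give acceptable answers in all three situations.

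The paper is arranged as follows:

- Sections 3 and 4 fix the axioms and the classes of objective functions.
- Sections 5 and 6 extend the example and derive the negative results.
- Section 7 gives a discrete method that satisfies SCM.
- Section 8 finds the exact parameter range for generalized row sums.

The proofs are collected in the Appendix.

## 3. Notation

Let $\mathcal X=\{1,\dots,n\}$, $n\ge2$, be the set of alternatives. An *array* $\mathcal R=(R^{(1)},\dots,R^{(m)})$ records the opinions of $m$ individuals. Individual $p$ either leaves a pair $i\ne j$ uncompared or reports an *outcome* $(r^p_{ij},r^p_{ji})\in[r_{\min},r_{\max}]^2$, where $r_{\min}<r_{\max}$. An individual may leave all pairs uncompared.

The outcome $(r_{\max},r_{\min})$ is a *win* of $i$ and a *loss* of $j$; CS call these maximal. An array with no outcomes other than wins and losses is *dichotomous*. We write $m_{ij}$ for the number of comparisons between $i$ and $j$, with $m_{ii}=0$, and put $t_i=\sum_{j,p}(r^p_{ij}-r^p_{ji})$. All sums of this kind run over the comparisons actually made. The *union* of two arrays is their concatenation.

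For a weak order $\rho$, the *Copeland index* of $i$ is

$$
\rho i=|\{j:i\succ_\rho j\}|-|\{j:j\succ_\rho i\}|.
$$

The number of indifference classes of $\rho$ is denoted by $|\rho|$. An order $\rho'$ *refines* $\rho$ if $i\succ_\rho j$ implies $i\succ_{\rho'}j$. An *aggregating operator* assigns to each array a nonempty set of weak orders, called optimal.

An outcome of $i$ against $k$ is *not weaker* with respect to $\rho$ than an outcome of $j$ against $l$ if

$$
r^p_{ik}\ge r^q_{jl},\qquad r^p_{ki}\le r^q_{lj},\qquad k\succeq_\rho l.
$$

It is *stronger* if, in addition, one of these relations is strict.

Delete some wins from the list of outcomes of $i$ and some losses from that of $j$, possibly none. Suppose the remaining lists can be matched bijectively so that each outcome of $i$ is not weaker than its partner. Then $i$ *dominates* $j$. The domination is *strict* if something was deleted or some outcome is stronger than its partner.

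The order $\rho$ is *SCM-admissible* for $\mathcal R$ if domination always implies $i\succeq_\rho j$ and strict domination implies $i\succ_\rho j$. It is *SC-admissible* if this holds for dominations without deletions. An operator satisfies **Self-Consistent Monotonicity (SCM)**, or **Self-Consistency (SC)**, if all its optimal orders are admissible in the corresponding sense. These are the axioms of CS, and SCM implies SC.

## 4. Additive objective functions

For fixed $n$ and $m$, an *optimization method* consists of a finite feasible set $Z$, a map $z\mapsto\rho_z$ from $Z$ to the weak orders, and an objective function $F(\mathcal R,z)$. The set and the map do not depend on $\mathcal R$. The optimal orders are the images of the maximizers of $F(\mathcal R,\cdot)$. We allow $F$ to take values in $\mathbb R^d$ ordered lexicographically; $d=1$ is the usual case.

The *multiplicity* of a method is the largest number of feasible solutions mapped to one weak order. Optimization over the weak orders themselves has multiplicity 1.

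A method is *additive over individuals* if

$$
F(\mathcal R,z)=G(z)+\sum_{p=1}^m\Phi(R^{(p)},z). \tag{2}
$$

It is *additive over pairs* if

$$
F(\mathcal R,z)=\sum_{i<j}\Phi_{ij}(\mathcal R_{ij},z), \tag{3}
$$

where $\mathcal R_{ij}$ comprises all data on the pair $\{i,j\}$. The functions $G$, $\Phi$ and $\Phi_{ij}$ are arbitrary. They may depend on $n$, on $m$, and on the names of the alternatives.

Form (2) is the counterpart for incomplete preferences of the ranking scoring functions of Conitzer, Rognlie and Xia (2009); see also Myerson (1995). It includes the quadratic assignment problems of CS with any structure function, their $\beta$-Least-Squares method, and Kemeny-type medians for any distance. Their "Net sum of back scores" has form (3). Their "WALB" objectives are not written in either form, and we make no claim about them.

## 5. Self-Consistency contradicts reinforcement

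We treat two cases together.

| Case | Axiom | Alternatives | $m_0$ | $b$ |
|---|---|---|---|---|
| (a) | SC | $n\ge10$ | $100n^2$ | $\lfloor (n-2)/8\rfloor$ |
| (b) | SCM | $n\ge8$ | $72$ | $\lfloor n/8\rfloor$ |

**Theorem 1** (A forced ranking need not survive merging): *In each of the cases* (a) *and* (b) *there exist a weak order $\rho^*$ and $2^b$ dichotomous arrays of $m_0$ individuals such that:*

1. *for each of these arrays, $\rho^*$ is the only order admissible under the axiom;*
2. *for the union of any two distinct arrays among them, $\rho^*$ is not SC-admissible.*

*In case* (a), *the number of comparisons is the same for all alternatives in all these arrays.*

An operator defined for all $m$ satisfies *reinforcement* if an order that is optimal for two arrays is optimal for their union. This is one half of the consistency axiom used by Young and Levenglick (1978) to characterize the Kemeny rule.

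**Corollary 1:** *Reinforcement is incompatible with SC for every $n\ge10$, and with SCM for every $n\ge8$, even on dichotomous arrays.*

Order preservation applies whenever two rankings agree on one pair, whereas reinforcement applies only when they coincide. The Kemeny rule, for instance, satisfies reinforcement. Corollary 1 does not formally contain the theorem of Csató (2019b), which needs only four alternatives and uses a round-by-round version of SC.

## 6. Additive optimization over weak orders breaks the axioms

**Theorem 2** (Exponential multiplicity is necessary): *In case* (a) *or* (b), *let $m\ge2m_0$. If a method additive over individuals satisfies the axiom on all dichotomous arrays, then its multiplicity is at least $2^b$.*

*In particular, every objective function* (2) *on the set of weak orders violates SCM for $n\ge8$, $m\ge144$, and violates SC for $n\ge10$, $m\ge200n^2$.*

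**Theorem 3** (Additivity over pairs): *If $n\ge10$ and $m\ge100n^2$, then every objective function* (3) *on the set of weak orders violates SC on some dichotomous array.*

In these ranges, the failure of $\beta$-Least-Squares in Theorem 7 of CS cannot be repaired by another loss function, another scale of ranks, a penalty depending on the order, or further additive criteria for breaking ties. The counterexamples of CS to their particular methods cover smaller $n$ and $m$ as well.

## 7. A discrete optimization method that obeys SCM

Theorem 2 suggests enlarging the feasible set. Let $\rho_0$ be the order in which all alternatives are tied. A *chain* is a sequence $z=(\rho_1,\dots,\rho_n)$ of weak orders, each refining its predecessor. Its resulting order is $\rho_z=\rho_n$.

A chain is a *nested ranking* if, for every $s\ge1$, each common class of $\rho_{s-1}$ and $\rho_s$ is a class of $\rho_n$. Thus the alternatives are divided into ordered groups, these into ordered subgroups, and so on, and a group once left whole remains whole.

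Put

$$
Q_1=\sum_i t_i\,\rho_1i,\qquad Q_s=\sum_{i<j}m_{ij}\,c_s(i,j)\quad(s=2,\dots,n),
$$

where

$$
c_s(i,j)=\begin{cases}
(\rho_{s-1}i)(\rho_si+\rho_sj),&\text{if } i\sim_{\rho_{s-1}}j,\\
(\rho_si)(\rho_sj),&\text{otherwise.}
\end{cases}
$$

The *nested assignment method* is the following problem on chains:

$$
\text{lexicographically maximize }\ (Q_1,-|\rho_1|,\;Q_2,-|\rho_2|,\;\dots,\;Q_n,-|\rho_n|). \tag{4}
$$

Here $Q_1$ is the "weighted sum of all scores" of CS. The remaining $Q_s$ reward placing higher those alternatives that met stronger opponents. The objective has both forms (2) and (3), and its only variables are weak orders.

**Theorem 4:** *For all $n\ge2$, $m\ge1$ and arbitrary outcomes, the nested assignment method satisfies SCM. Every optimal chain is a nested ranking. Restricted to nested rankings, the method has multiplicity less than $16^n$.*

**Corollary 2:** *For $n\ge8$ and $m\ge144$, the least multiplicity of a method that is additive over individuals and satisfies SCM lies between $2^{\lfloor n/8\rfloor}$ and $16^n$.*

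Refining a ranking repeatedly by the strength of opponents is an old idea. It underlies iterated Buchholz tie-breaking in chess, and Tennenholtz (2004) used it to satisfy a related axiom for reputation systems. The additional feature of (4) is the product $(\rho_si)(\rho_sj)$, which makes different classes split jointly. This forces optimal chains to be nested and gives the exponential upper bound.

If only finitely many outcomes are allowed, then (4) can be replaced by a real-valued weighted sum with sufficiently rapidly decreasing weights.

## 8. For which parameters do generalized row sums obey SCM?

In this section the comparisons are skew-symmetric: $r^p_{ji}=-r^p_{ij}$ and $r_{\min}=-r_{\max}$. The generalized row sum method (Chebotarev (1994)) orders the alternatives by the unique solution of

$$
x_i=\sum_{k,p}\bigl((1+\varepsilon mn)\,r^p_{ik}+\varepsilon(x_k-x_i)\bigr),\qquad i=1,\dots,n. \tag{5}
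$$

**Theorem 5** (The exact range): *Let $n\ge2$, $m\ge1$ and $\varepsilon>0$. The generalized row sum method satisfies SCM if and only if*

$$
\varepsilon\,m\,(n-3)<1.
$$

*If this inequality fails, then SCM is violated on a dichotomous array.*

The condition $\varepsilon m(n-2)\le1$ of CS makes the contribution of every win to (5) nonnegative. For SCM, it suffices to control the wins of an alternative that is not alone at the top, and the losses of one that is not alone at the bottom. This accounts for the wider range.

## 9. Conclusion

Discreteness by itself does not prevent Self-Consistent Monotonicity (Theorem 4). The obstacle is the combination of an additive objective function with a single weak order as its variable. For additivity over individuals, with $n\ge8$ and $m\ge144$, a multiplicity of $2^{\Theta(n)}$ is necessary and sufficient to remove it.

We have not determined the smallest $n$ and $m$ for which the negative results hold. Nor do we know whether SCM can be attained on weak orders by an objective of the WALB kind, which has one nonlinear term for each alternative.

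## Appendix: Proofs

**Proof of Theorem 1:** We describe a dichotomous array by the numbers $a_{ij}$ of wins of $i$ over $j$, with $a_{ii}=0$. For each pair $i<j$, the first $a_{ij}$ individuals report a win of $i$, the next $a_{ji}$ report a win of $j$, and the others abstain.

*1. The arrays.* In case (a), set aside two alternatives $T$ and $B$ and call the others *ordinary*. In case (b), all alternatives are ordinary. Divide the ordinary alternatives into *groups*: $b$ *blocks* of size eight, and singletons. Arrange the groups in a fixed order. Within a block we number the alternatives $1,\dots,8$.

Give each block one of two types. A block of type $+$ carries the matrix $E$ and the levels $\ell=(2,2,2,2,2,1,0,0)$. A block of type $-$ carries the matrix $(E_{9-i,9-j})$ and the levels $\ell=(2,2,1,0,0,0,0,0)$. Each of the $2^b$ choices of types will give one array. Inspection of $E$ shows that

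$$
\text{changing the type interchanges rows 4 and 5 outside columns 4 and 5.} \tag{A1}
$$

Let $\tilde E$ be the matrix on the ordinary alternatives that has these diagonal blocks and zeros elsewhere. Its entries lie in $[-3,9]$. The sum of any set of entries of one row lies in $[-7,9]$.

Let $\sigma$ be the weak order on the ordinary alternatives that ranks them by groups and, within a block, by decreasing level. Let $\rho^*$ rank them by groups and, within a block, by (1). In case (a), $\rho^*$ also places $T$ first and $B$ last. Note that $\rho^*$ does not depend on the types.

In case (b), put $P=\tilde E$ and $\mu=27$. For distinct $i,j$ in one block, let

$$
a_{ij}=\mu+P_{ij}+12(\ell_i-\ell_j).
$$

If the group of $i$ precedes that of $j$, let $a_{ij}=72$ and $a_{ji}=0$. Then $a_{ij}\ge0$ and $a_{ij}+a_{ji}\le72$ for all pairs.

In case (a), put $e_i=1$ for members of blocks and $e_i=0$ for singletons. Extend $\tilde E$ to a symmetric matrix $P$ with zero diagonal by

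$$
P_{iT}=20(n+\sigma i)-e_i,\qquad P_{iB}=20(n-\sigma i)-e_i,\qquad P_{TB}=8b-20n(n-4).
$$

The Copeland indices $\sigma i$ sum to zero, so every row of $P$ sums to $40n$. Since $|\sigma i|\le n-3$, both $P_{iT}$ and $P_{iB}$ lie in $[59,40n]$. The sum of any set of entries of one row lies strictly between $-20n^2$ and $20n^2$. Put $\mu=40n^2$ and

$$
a_{ij}=\mu+P_{ij}+[i=T]-[j=T]\qquad(i\ne j),
$$

where square brackets denote indicators. Then $a_{ij}>0$ and $a_{ij}+a_{ji}\le100n^2$. Every alternative takes part in $2((n-1)\mu+40n)$ comparisons.

*2. A test for pairs.* Write $P_i(S)=\sum_{k\in S}P_{ik}$. Call a pair of distinct alternatives *regular* if it does not contain $T$ in case (a), or if it is tied in $\sigma$ in case (b). For a regular pair and any $S\subseteq\mathcal X$, the definitions give

$$
\sum_{k\in S}(a_{ik}-a_{jk})=\sum_{k\in S}(a_{ki}-a_{kj})=\Delta(S), \tag{A2}
$$

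where

$$
\Delta(S)=\mu\bigl([j\in S]-[i\in S]\bigr)+P_i(S)-P_j(S).
$$

Moreover, $P_i(\mathcal X)=P_j(\mathcal X)$ and $|P_i(S)-P_j(S)|<\mu$.

Fix an admissible order $\rho$, to which $\succ$, $\succeq$ and $\sim$ will refer. A set $S$ is *upper* if $k\succeq l\in S$ implies $k\in S$.

**Lemma 1:** *Let $i,j$ be a regular pair with $j\succeq i$. Suppose that $P_i(S)\ge P_j(S)$ for every upper set containing both or neither of them. Then $i\sim j$, and $P_i(S)=P_j(S)$ for all upper sets. The same statement holds with $\rho$ replaced by its reverse.*

**Proof of Lemma 1:** An upper set that separates the pair contains $j$, and then $\Delta(S)>0$ by the bound involving $\mu$. Hence $\Delta\ge0$ on all upper sets. Also $\Delta(\mathcal X)=0$, so $i$ and $j$ have equally many wins and equally many losses.

Sort the wins of each by decreasing rank of the opponent, and match them in this order. If the $u$th opponent of $j$ is $l$, then (A2) for $S=\{k:k\succeq l\}$ shows that the $u$th opponent of $i$ is not below $l$. Match the losses in the same way. Thus $i$ dominates $j$ without deletions, and does so strictly if $\Delta(S)>0$ for some upper set.

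Admissibility and $j\succeq i$ now give $i\sim j$ and $\Delta=0$ on all upper sets. For the reverse order, take complements, use $P_i(\mathcal X)=P_j(\mathcal X)$, and interchange $i$ and $j$. ∎

*3. In case* (b), *$\rho$ refines $\sigma$.* Let $i\succ_\sigma j$. Then $a_{ij}>a_{ji}$. We claim that for every third alternative $k$,

$$
a_{ik}\ge a_{jk},\qquad a_{ki}\le a_{kj}.
$$

If $i$ and $j$ share a block, this follows from $|P_{ik}-P_{jk}|\le12$ for $k$ in that block, and equalities hold for other $k$. If they lie in different groups, there are two possibilities. Either the group of $k$ precedes that of $j$, so that $a_{jk}=0$ and $a_{kj}=72$, or it follows that of $i$, so that $a_{ik}=72$ and $a_{ki}=0$. The claim follows.

Suppose that $j\succeq i$. Delete the surplus wins of $i$ and the surplus losses of $j$ against each third alternative. Delete also $a_{ij}-a_{ji}$ wins of $i$ over $j$, and as many losses of $j$ to $i$. The remaining lists coincide, except that $i$ faces $j$ where $j$ faces $i$. Hence $i$ strictly dominates $j$, a contradiction.

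*4. In case* (a), *$T$ is alone at the top, $B$ is alone at the bottom, and $\rho$ refines $\sigma$ on the ordinary alternatives.*

(A) Suppose that some $j\ne T$ is maximal. If a minimal $i\ne T$ satisfies $j\succ i$, then the only upper sets not separating $i$ and $j$ are $\emptyset$ and $\mathcal X$. This contradicts Lemma 1. Hence $T$ is minimal.

Consider the auxiliary array with win numbers $\mu+P_{kl}$, $k\ne l$. In it, (A2) also holds for $i=T$, and $\Delta\ge0$ on all upper sets. The matching in the proof of Lemma 1 shows that $T$ dominates $j$ in this array without deletions. The actual array arises by turning one loss of $T$ against each other alternative into a win. This improves outcomes of $T$ and worsens one outcome of $j$, so the domination becomes strict. Then $T\succ j$, a contradiction. Thus $T$ is the only maximal alternative.

(B) Suppose that $B\succeq i$ for an ordinary $i$. Let $S$ be a nonempty upper set not separating them. Then $T\in S$, and equality of the row sums gives

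$$
P_i(S)-P_B(S)=\sum_{k\notin S}(P_{Bk}-P_{ik}).
$$

The terms $k=i$ and $k=B$, if present, cancel. Every other term is at least $59-9$. So the difference is nonnegative, and it is positive for $S=\{T\}$. This contradicts Lemma 1.

(C) Suppose that $i\succ_\sigma j$ but $j\succeq i$. Every upper set other than $\emptyset$ and $\mathcal X$ contains $T$ and not $B$. For such a set,

$$
P_i(S)-P_j(S)\ge20(\sigma i-\sigma j)-1-16>0,
$$

which again contradicts Lemma 1.

*5. Every block is ordered by* (1). In both cases, two members of a block with equal levels form a regular pair, and their rows of $P$ agree outside the block. In applying Lemma 1 to them, we may therefore replace $P$ by the matrix of the block and each upper set by its intersection with the block.

Consider a block of type $+$, and put $C_u=\{1,\dots,u\}$. By steps 3 and 4, all of $C_5$ lies above 6, which lies above 7 and 8. Rows 7 and 8 of $E$ have equal sums on every set that does not separate 7 and 8. Hence $7\sim8$ by Lemma 1. The other sums needed are as follows.

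| Row of $E$ | $C_3$ | $C_4$ | $C_5$ | $C_6$ | $C_8$ |
|---|---|---|---|---|---|
| 1, 2 | 3 | 2 | 2 | 4 | 2 |
| 3 | 0 | 2 | 2 | 4 | 2 |
| 4 | 0 | 0 | 2 | 4 | 2 |
| 5 | 0 | 2 | 2 | 2 | 2 |

We show, successively for $q=5,4,3$, that $q$ lies strictly below all of $C_{q-1}$. At stage $q$ we know that $C_q$ lies above the rest of the block and that this rest is ordered as in (1). Hence the upper sets that do not split $C_q$ meet the block in exactly the sets $\emptyset$ and $C_u$ with $u\ge q$, $u\ne7$. On these sets, rows $1,\dots,q-1$ have equal sums. The sums of row $q$ are no larger, and one of them is smaller.

Suppose that some $i<q$ is minimal in $C_q$. Choose $j\ne i$ maximal in $C_q$, taking $j=q$ if all of $C_q$ is tied. An upper set not separating $i$ and $j$ does not split $C_q$, so Lemma 1 applies. It gives $i\sim j$; hence $C_q$ is tied and $j=q$. It also gives equality of all the sums for $i$ and $q$, contrary to the table. This completes stage $q$.

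Finally, $1\sim2$ for the same reason as $7\sim8$. For a block of type $-$, reverse $\rho$, rename $i$ as $9-i$, and use the last sentence of Lemma 1. Since (1) is invariant under this transformation, the conclusion is the same.

Thus $\rho=\rho^*$. An admissible order exists by Theorem 4, whose proof is independent of this one. This proves the first assertion.

*6. Unions.* Two distinct arrays give some block different types. In either array, for the alternatives 4 and 5 of this block and every other alternative $k$,

$$
a_{4k}-a_{5k}=a_{k4}-a_{k5}=P_{4k}-P_{5k}.
$$

This number is zero if $k$ is outside the block. Otherwise, by (A1), it changes sign with the type. So in the union, 4 and 5 have identical results against every third alternative. They also have equal numbers of wins over each other. Since $4\succ_{\rho^*}5$, alternative 5 dominates 4 with respect to $\rho^*$ without deletions. Hence $\rho^*$ is not SC-admissible. ∎

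**Proof of Corollary 1:** The axiom makes $\rho^*$ optimal for any two distinct arrays of Theorem 1. Reinforcement would make it optimal for their union, where it is inadmissible. ∎

**Proof of Theorem 2:** We use a fooling-set argument. For arrays $\mathcal A,\mathcal B$ of Theorem 1, let $\mathcal{AB}$ denote their union, supplemented by $m-2m_0$ individuals who compare nothing.

A domination in $\mathcal A$, strict or not, yields one of the same kind in $\mathcal{AA}$. Hence every order admissible for $\mathcal{AA}$ is admissible for $\mathcal A$, and so equals $\rho^*$. For each $\mathcal A$, choose a maximizer $z_{\mathcal A}$ of $F(\mathcal{AA},\cdot)$. All these solutions are mapped to $\rho^*$.

By (2),

$$
2F(\mathcal{AB},\cdot)=F(\mathcal{AA},\cdot)+F(\mathcal{BB},\cdot).
$$

The lexicographic order is compatible with addition. So if $z_{\mathcal A}=z_{\mathcal B}$ for $\mathcal A\ne\mathcal B$, then this solution maximizes $F(\mathcal{AB},\cdot)$. The inadmissible order $\rho^*$ would then be optimal for $\mathcal{AB}$. Therefore the $2^b$ solutions are distinct. ∎

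**Proof of Theorem 3:** Take two matrices of win numbers $a,a'$ from case (a) that differ only in the type of one block. Let $\pi$ interchange alternatives 4 and 5 of that block. Realize $a$, $a'$ and the relabelled matrices $\pi a$, $\pi a'$ as arrays of $m$ individuals by the rule at the start of the Appendix. The data on a pair are then determined by its two win numbers.

The permutation $\pi$ can change these numbers only for the pairs $\{4,k\}$ and $\{5,k\}$, where $k$ is a third member of the block. By (A1), on these pairs $\pi a$ agrees with $a'$, and $\pi a'$ agrees with $a$. Hence (3) gives

$$
F(a,\cdot)+F(a',\cdot)=F(\pi a,\cdot)+F(\pi a',\cdot).
$$

If SC held on these four arrays, the left-hand side would have the unique maximizer $\rho^*$. The right-hand side would have the unique maximizer $\pi\rho^*\ne\rho^*$, a contradiction. ∎

**Proof of Theorem 4:** Let $(\rho_1,\dots,\rho_n)$ be an optimal chain. Each $\rho_s$ maximizes $(Q_s,-|\rho_s|)$ among the refinements of $\rho_{s-1}$, because any such refinement can be continued to a chain.

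*1. How a class is split.* Put $h^1_i=t_i$. For $s\ge2$ and $i$ in a class $C$ of $\rho_{s-1}$, put

$$
h^s_i=\sum_{k\notin C}m_{ik}\,\rho_sk+\sum_{k\in C}m_{ik}\,\rho_{s-1}k. \tag{A3}
$$

This is the partial derivative of $Q_s$ with respect to $\rho_si$.

Let $\tau$ be the restriction of $\rho_s$ to a class $C$ of $\rho_{s-1}$. Then $\rho_si=\rho_{s-1}i+\tau i$ on $C$, and the indices outside $C$ do not depend on $\tau$. As a function of $\tau$ alone, $Q_s$ therefore equals a constant plus

$$
\sum_{i\in C}h^s_i\,\tau i=\sum_{\{i,j\}\subseteq C}(h^s_i-h^s_j)\operatorname{sign}(\tau i-\tau j).
$$

This is maximal exactly when $h^s_i>h^s_j$ implies $i\succ_\tau j$ (as in Lemma 1 of CS). Minimizing the number of classes then ties equal values. Hence

$$
i\succeq_{\rho_s}j\iff h^s_i\ge h^s_j\qquad\text{whenever } i\sim_{\rho_{s-1}}j. \tag{A4}
$$

In particular, $h^s$ is constant on each class of $\rho_s$.

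*2. The chain is nested.* Let $C$ be a class of both $\rho_{s-1}$ and $\rho_s$. If $s=1$, then $C=\mathcal X$. By (A3) and (A4), all later vectors $h$ vanish and no split occurs.

Let $s\ge2$. Take distinct $i,i'\in C$ and distinct $k,k'$ in another class $J$ of $\rho_s$. Refine $\rho_s$ by placing $i$ above and $i'$ below the rest of $C$. Do the same with $k$ and $k'$ in $J$, in either of the two orientations. Only these four Copeland indices change. The linear part of the change in $Q_s$ vanishes, since $h^s$ is constant on $C$ and on $J$. The change is thus

$$
\pm(|C|-1)(|J|-1)\,(m_{ik}-m_{i'k}-m_{ik'}+m_{i'k'}).
$$

Both signs are available, so optimality forces this number to be zero. Hence $m_{ik}-m_{i'k}$ is constant as $k$ runs over $J$. This holds trivially when $J$ is a singleton.

Now let $u>s$, and suppose that $C$ is still a class of $\rho_{u-1}$. By (A3),

$$
h^u_i-h^u_{i'}=h^s_i-h^s_{i'}+\sum_{J\ne C}\ \sum_{k\in J}(m_{ik}-m_{i'k})(\rho_uk-\rho_sk),
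$$

where $J$ runs over the classes of $\rho_s$. Refinement preserves the sum of the Copeland indices over a class, so each inner sum vanishes. Therefore $h^u$ is constant on $C$, and $C$ is a class of $\rho_u$ by (A4). By induction, the chain is nested.

A class of $\rho_{n-1}$ with at least two members cannot result from $n-1$ successive proper splits of $\mathcal X$. Hence it has already been left whole at some step. It follows that $\rho_n=\rho_{n-1}$.

*3. The order $\rho=\rho_n$ is SCM-admissible.* Let $i$ dominate $j$ with respect to $\rho$. Then $t_i\ge t_j$. If $t_i>t_j$, then (A4) gives $i\succ_{\rho_1}j$, and so $i\succ_\rho j$.

Suppose that $t_i=t_j$. Then nothing was deleted, and matched outcomes have equal numerical values. Each opponent of $i$ is matched with an opponent of $j$ that is no higher in $\rho$.

If $s\ge2$ and $i,j$ lie in one class $C$ of $\rho_{s-1}$, then

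$$
h^s_i-h^s_j=\sum_k(m_{ik}-m_{jk})\,\bar\rho k,
$$

where $\bar\rho$ is obtained from $\rho_s$ by tying all of $C$. Since $\rho$ refines $\bar\rho$, the matching shows that this sum is nonnegative. By (A4), $j$ is never placed above $i$, so $i\succeq_\rho j$.

If the domination is strict, some opponent of $i$ is strictly above its partner. Were $i\sim_\rho j$, we could take $s=n$, for which $\bar\rho=\rho$. We would obtain $h^n_i>h^n_j$, contradicting (A4). Hence $i\succ_\rho j$.

*4. Multiplicity.* The distinct classes of a nested ranking, together with $\mathcal X$, form a rooted tree under inclusion. Order the children of each node by $\rho_n$. A node at depth $s$ first appears in $\rho_s$, so the chain is determined by $\rho_n$ and the shape of this plane tree.

The tree has at most $n$ leaves and no node with exactly one child, so it has at most $2n-2$ edges. A plane tree with $e$ edges is determined by the $2e$ up and down steps of a walk around it. The multiplicity is thus at most $\sum_{e=0}^{2n-2}4^e<16^n$. ∎

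**Proof of Theorem 5:** Rescale so that $r_{\max}=1$. Put $\lambda=1/\varepsilon$ and $y=\varepsilon x/(1+\varepsilon mn)$. Then $y$ gives the same order as $x$, and (5) becomes

$$
\lambda y_i=\sum_{k,p}(r^p_{ik}-y_i+y_k). \tag{A5}
$$

*1. Sufficiency.* Let $\lambda>m(n-3)$, and number the alternatives so that $y_1\ge\dots\ge y_n$. We claim that

$$
y_2-y_n<1,\qquad y_1-y_{n-1}<1. \tag{A6}
$$

Suppose that $y_2-y_n\ge1$, so that $n\ge3$. Write $v^+=\max(v,0)$. Add equations (A5) for alternatives 1 and 2. Their mutual comparisons cancel, and their comparisons with $n$ contribute at most zero. Since $y_1\ge y_2$, we get

$$
\lambda y_2\le m\sum_{k=3}^{n-1}(1-y_2+y_k)^+.
$$

Similarly, the equation for $n$ gives

$$
-\lambda y_n\le m\sum_{k=3}^{n-1}(1-y_k+y_n)^+.
$$

If $u,v\ge0$ and $u+v\ge1$, then $(1-u)^++(1-v)^+\le1$. Adding the two bounds therefore yields

$$
\lambda\le\lambda(y_2-y_n)\le m(n-3),
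$$

a contradiction. The second inequality in (A6) follows by reversing all outcomes.

Now let $i$ dominate $j\ne i$, and suppose that $y_i\le y_j$. Then $y_i\le y_2$ and $y_j\ge y_{n-1}$. By (A6), every deleted win contributes a positive term to the equation for $i$, and every deleted loss contributes a negative term to the equation for $j$. A matched pair of outcomes, against $k$ and $l$, contributes

$$
(r^p_{ik}-r^q_{jl})+(y_k-y_l)+(y_j-y_i)\ge0
$$

to $\lambda(y_i-y_j)$. The contribution is positive if the first outcome is stronger. Since $\lambda(y_i-y_j)\le0$, we conclude that $y_i=y_j$ and that the domination is not strict. This proves SCM.

*2. Necessity.* Let $\lambda\le M=m(n-3)$, so that $n\ge4$. Let alternatives 1 and 2 each beat every one of $3,\dots,n-1$ exactly $m$ times. Let each of $3,\dots,n-1$ beat $n$ exactly $m$ times. Add one win of 1 over $n$, and make no other comparisons. Then 1 strictly dominates 2 with respect to every order.

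Let $\bar y$ be the mean of $y_3,\dots,y_{n-1}$, and put $f=1-y_1+y_n$. By (A5),

$$
\begin{aligned}
(\lambda+M)y_1&=M(\bar y+1)+f,\\
(\lambda+M)y_2&=M(\bar y+1),\\
(\lambda+M)y_n&=M(\bar y-1)-f.
\end{aligned}
$$

Subtracting the third equation from the first gives $(\lambda+M)(1-f)=2M+2f$. Hence

$$
f=\frac{\lambda-M}{\lambda+M+2}\le0,\qquad y_1-y_2=\frac{f}{\lambda+M}\le0,
$$

and SCM is violated. ∎

## References

Chebotarev, P. Yu. (1994): "Aggregation of Preferences by the Generalized Row Sum Method," *Mathematical Social Sciences*, 27, 293–320.

Chebotarev, P. Yu., and E. Shamis (1998): "Characterizations of Scoring Methods for Preference Aggregation," *Annals of Operations Research*, 80, 299–332.

——— (1999): "Preference Fusion When the Number of Alternatives Exceeds Two: Indirect Scoring Procedures," *Journal of the Franklin Institute*, 336, 205–226.

——— (2006): "From Incomplete Preferences to Ranking via Optimization," arXiv:math/0602552.

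Conitzer, V., M. Rognlie, and L. Xia (2009): "Preference Functions That Score Rankings and Maximum Likelihood Estimation," in *Proceedings of the 21st International Joint Conference on Artificial Intelligence*.

Csató, L. (2019a): "An Impossibility Theorem for Paired Comparisons," *Central European Journal of Operations Research*, 27; arXiv:1612.00186.

——— (2019b): "Some Impossibilities of Ranking in Generalized Tournaments," *International Game Theory Review*, 21; arXiv:1701.06539.

González-Díaz, J., R. Hendrickx, and E. Lohmann (2014): "Paired Comparisons Analysis: An Axiomatic Approach to Ranking Methods," *Social Choice and Welfare*, 42, 139–169.

Myerson, R. B. (1995): "Axiomatic Derivation of Scoring Rules without the Ordering Assumption," *Social Choice and Welfare*, 12, 59–74.

Tennenholtz, M. (2004): "Reputation Systems: An Axiomatic Approach," in *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*; arXiv:1207.4163.

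Young, H. P., and A. Levenglick (1978): "A Consistent Extension of Condorcet's Election Principle," *SIAM Journal on Applied Mathematics*, 35, 285–300.
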